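# Half Characteristic Polynomials of Orthogonal and Symplectic Random Matrices, Pollaczek Ensembles & the Half-Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal Z_U$ be the factor of the characteristic polynomial of a Haar matrix in $SO(2N)$ or $Sp(2N)$ formed from the eigenvalues on the upper half circle. We show that, on the scale $1/N$, the zeros of its average converge to the eigenvalues of $(-\Delta)^{1/2}$ on $(-1,1)$: the even ones for $SO(2N)$ and the odd ones for $Sp(2N)$. Weighting by suitable powers of $\mathcal Z_U(0)$ gives the radial eigenvalues of the unit ball in every dimension. We then evaluate the normalised joint moments of $\mathcal Z_U$ and its derivatives at $0$, with positive integer exponents on the derivatives, throughout their range of absolute convergence. We obtain every logarithmic term, in terms of polygamma functions, with a power-saving error. As a consequence, in every dimension and for every integer $n\ge2$, the sum of the inverse $n$-th powers of the radial eigenvalues lies in $\pi^{-n}\mathbb Q[\pi^2,\zeta(3),\zeta(5),\dots]$.

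## 1. Motivation

Write $e^{\pm i\theta_1},\dots,e^{\pm i\theta_N}$, with $\theta_j\in[0,\pi]$, for the eigenvalues of a Haar-distributed matrix $U$ in $G=SO(2N)$ or $Sp(2N)$. Gunes [13] studied the function

$$\mathcal Z_U(\theta)=\prod_{j=1}^N2\sin\frac{\theta_j-\theta}{2}.$$

We call it the *half characteristic polynomial*, since $\mathcal Z_U(\theta)\mathcal Z_U(-\theta)$ is the characteristic polynomial up to a phase. We will determine the large $N$ behaviour of

$$\mathfrak D_N^G(s;z)=\frac{\mathbb E_N\big[\mathcal Z_U(0)^{2s-1}\mathcal Z_U(z/N)\big]}{\mathbb E_N\big[\mathcal Z_U(0)^{2s}\big]},\qquad 
\mathfrak M_N^G(s;\mathbf k)=\frac{\mathbb E_N\big[\mathcal Z_U(0)^{2s-m}\prod_{i=1}^m\mathcal Z_U^{(k_i)}(0)\big]}{\mathbb E_N\big[\mathcal Z_U(0)^{2s}\big]}.$$

Here $s$ is real and $\mathbf k=(k_1,\dots,k_m)$ is a list of positive integers. The denominator was evaluated by Keating and Snaith [14].

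The average of the full characteristic polynomial is, up to a phase, a Jacobi polynomial in $\cos\theta$. Its zeros near $\theta=0$, suitably scaled, converge to zeros of a Bessel function. Our starting question is the corresponding one for the half: *what is the average of $\mathcal Z_U(\theta)$, and where does it vanish?*

### 1.1 Joint Moments & the Half-Laplacian

Joint moments of the full characteristic polynomial and its derivatives over these groups are studied in [13, 2, 5, 4]. They are governed by the *even* power sums of the numbers $\cot(\theta_j/2)$. These are rational in the $\cos\theta_j$, and they lead to Painlevé equations. The derivatives of $\mathcal Z_U$ also involve the *odd* power sums. Means of single power sums at a hard edge are known for general exponents (see [16]). For joint moments of $\mathcal Z_U$, the only result we know is that of [13]. In a restricted range of parameters, it shows that the weighted $h$-th moment of $|\mathcal Z_U'(0)/\mathcal Z_U(0)|$ is asymptotic to $(N\log N/\pi)^h$.

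The answer to our question involves a different object. Let $B$ be the unit ball in $\mathbb R^d$. The half-Laplacian in $B$, with zero exterior condition, is the operator defined by closing the form $\mathcal E(F)=\int|\xi||\widehat F(\xi)|^2d\xi$ on $C_c^\infty(B)$. Let

$$\lambda_{d,1}\le\lambda_{d,2}\le\cdots$$

be its eigenvalues on radial functions. The eigenvalues with angular momentum $l$ are the $\lambda_{d+2l,j}$ [10, Proposition 1]. In particular, $\lambda_{1,j}$ and $\lambda_{3,j}$ are the even and odd eigenvalues on $(-1,1)$. No closed form for these numbers is known, and Dyda, Kuznetsov and Kwaśnicki [10] give two-sided bounds for them.

On an interval, the eigenvalue problem is a special case of 't Hooft's equation for meson masses. Fateev, Lukyanov and Zamolodchikov [11] found exact values for the sums of inverse powers of the even and odd eigenvalues, using a Baxter equation and confluent hypergeometric functions. Their method has since been developed for other one-dimensional bound state equations [3, 6, 15]. We are not aware of such evaluations for the $\lambda_{d,j}$ with $d\ne1,3$.

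### 1.2 Main Results

Throughout, we set

$$(a,b)=\begin{cases}(s-\frac12,-\frac12),&G=SO(2N),\\ (s+\frac12,\frac12),&G=Sp(2N),\end{cases}\qquad \mu=a+\tfrac12,\qquad L_N=\frac{\log 4N-1-\psi(\mu)}{\pi},\tag{1}$$

where $\psi=\Gamma'/\Gamma$. We write $\zeta_n=\zeta(n,\mu)=\sum_{k\ge0}(k+\mu)^{-n}$ and

$$\mathcal A=\mathbb Q(a)[\zeta_2,\zeta_4,\zeta_6,\dots].$$

This is a ring of meromorphic functions of $a$. Its elements are evaluated at removable singularities by continuity. The letter $\epsilon$ denotes a positive constant, which may depend on the fixed parameters and may change from line to line.

**Theorem 1.1.** *Let $d\ge1$ be an integer, and choose $s$ so that $\mu=d/2$. Then, locally uniformly in $z\in\mathbb C$,*

$$\lim_{N\to\infty}e^{zL_N}\,\mathfrak D_N^G(s;z)=\prod_{j\ge1}\Big(1-\frac z{\lambda_{d,j}}\Big)e^{z/\lambda_{d,j}}.$$

*For each fixed $j$, the $j$-th positive zero of $\mathfrak D_N^G(s;\cdot)$ converges to $\lambda_{d,j}$.*

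The plain average $\mathbb E_N[\mathcal Z_U(z/N)]$ corresponds to $s=\frac12$. This gives $d=1$ for $SO(2N)$ and $d=3$ for $Sp(2N)$.

**Theorem 1.2.** *Let $\mathbf k=(k_1,\dots,k_m)$ be positive integers with sum $w$. There is a monic polynomial $Q_{\mathbf k}$ of degree $w$, with coefficients in $\mathcal A[1/\pi]$, such that for both groups and all real $s$ with $m<2a+2$,*

$$\mathfrak M_N^G(s;\mathbf k)=(-N)^w\big(Q_{\mathbf k}(L_N)+O(N^{-\epsilon})\big).$$

*The coefficients are regular in this range and are computed by a finite recursion. For example,*

$$Q_{(1)}=L,\qquad Q_{(1,1)}=L^2+\frac{\zeta_2}{2\pi^2a},\qquad Q_{(1,1,1)}=L^3+\frac{3\zeta_2}{2\pi^2a}L+\frac{4\zeta_2}{\pi^3a(4a^2-1)}.$$

**Remark 1.3.** The range is optimal. If $N\ge\max k_i$, the integrand in the numerator of $\mathfrak M_N^G$, including the Weyl density, has order $\theta_1^{2a+1-m}$ as $\theta_1\to0$ for generic values of the other angles. For $\mathbf k=(1,\dots,1)$ the leading term is the one found in [13], where $m<2a+1$ is among the assumptions. That paper also treats non-integer powers of the derivative, which we do not consider.

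Together, the two theorems yield exact information on the half-Laplacian.

**Theorem 1.4.** *For each integer $n\ge2$ there is a computable $S_n\in\mathcal A[\pi^2]$, regular for $a>-\frac12$, such that for every integer $d\ge1$,*

$$\pi^n\sum_{j\ge1}\lambda_{d,j}^{-n}=S_n\big|_{a=(d-1)/2}\ \in\ \mathbb Q[\pi^2,\zeta(3),\zeta(5),\dots].$$

*The first three are*

$$S_2=\frac{\pi^2-2\zeta_2}{4a},\qquad S_3=\frac{6\zeta_2+(4a-3)\pi^2}{3a(4a^2-1)},$$

$$S_4=\frac1{1-a^2}\Big(\frac{S_2^2+3S_3}2+\frac{8\pi^2\zeta_2-6\zeta_4-3\pi^4}{48a}\Big).$$

**Remark 1.5.** The cases $d=1,3$ are due to [11], and our formulas reproduce equation (1.8) there. For instance, at $a=0$ we get $S_2=7\zeta(3)$ and

$$S_4=-2\pi^2+42\zeta(3)-\tfrac73\pi^2\zeta(3)+\tfrac{49}2\zeta(3)^2+\tfrac{31}2\zeta(5).$$

For the disc we obtain

$$\sum_j\lambda_{2,j}^{-2}=\frac13,\qquad\sum_j\lambda_{2,j}^{-3}=\frac2{3\pi}-\frac{2\zeta(3)}{\pi^3},\qquad\sum_j\lambda_{2,j}^{-4}=\frac4{3\pi^2}-\frac{4\zeta(3)}{\pi^4}-\frac1{45}.$$

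As in [13], the proofs take place in the Jacobi ensemble.

**Definition 1.6.** For $a,b>-1$, let $w^{(a,b)}(x)=x^a(1-x)^b$. We denote by $\mathbb E_N^{(a,b)}$ the expectation for the probability density on $[0,1]^N$ proportional to $\Delta(\mathbf x)^2\prod_jw^{(a,b)}(x_j)$, where $\Delta(\mathbf x)=\prod_{i<j}(x_j-x_i)$.

In Section 2 we write averages of products of $\mathcal Z_U$ as determinants and prove that the underlying matrices converge to integral operators. The appearance of a fractional Laplacian in such a limit is in the spirit of the work of Parter [17] and Widom [21] on extreme eigenvalues of Toeplitz operators.

Section 3 contains the exact evaluation. Its main point is that the Pollaczek weight contains the factor $e^{-\pi\tau\cot(\theta/2)}$, while its remaining factors contribute only even power sums in the limit. This gives access to the first odd power sum. Integration by parts then reaches all the others.

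## 2. Proof of Theorem 1.1

Put

$$x=\sin^2\frac\theta2,\qquad y=\cot\frac\theta2=\sqrt{\frac{1-x}x},\qquad u=\frac y{2N},$$

and define $x_j,y_j,u_j$ from $\theta_j$ in the same way. We have $\mathcal Z_U(0)^{2s}=\prod_j(4x_j)^s$. By Weyl's formula, Haar measure weighted by this factor becomes the Jacobi ensemble with the parameters (1). Moreover,

$$\frac{\mathcal Z_U(z/N)}{\mathcal Z_U(0)}=\cos^N\Big(\frac z{2N}\Big)\prod_{j=1}^N(1-\tilde zu_j),\qquad\tilde z=2N\tan\frac z{2N}.\tag{2}$$

From now on $a>-\frac12$ and $b\ge-\frac12$ are arbitrary, with $\mu$ and $L_N$ as in (1). For integers $1\le n<2a+2$, let $A_n$ be the operator on $L^2(0,1)$ with kernel

$$A_n(r,\rho)=\frac{2^{1-n/2}}{\Gamma(n/2)}\,r^{\frac12-a}\rho^{a+\frac{1-n}2}(r^2-\rho^2)^{\frac n2-1}\mathbf 1_{\rho<r},$$

and let $T_n=A_nA_n^{\mathsf T}$. We write $\|\cdot\|_p$ for Schatten norms, $\det_2$ for the regularised determinant, and $e_n$ for the elementary symmetric polynomials. The main result of this section is the following.

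**Theorem 2.1.** *Let $1\le m<2a+2$. Locally uniformly in $\mathbf z\in\mathbb C^m$,*

$$\mathbb E_N^{(a,b)}\Big[\prod_{i=1}^me^{z_iL_N}\prod_{j=1}^N(1-z_iu_j)\Big]=\Phi_a(\mathbf z)+O(N^{-\epsilon}),$$

*where*

$$\Phi_a(\mathbf z)={\det}_2\Big(1+\sum_{n=1}^m(-1)^ne_n(\mathbf z)T_n\Big)\exp\Big(\sum_{n=2}^m(-1)^ne_n(\mathbf z)\operatorname{tr}T_n\Big).$$

*The limit does not depend on $b$, and it is holomorphic in $(a,\mathbf z)$ for $\operatorname{Re}a>\frac m2-1$.*

Let $\phi_j=\phi_j^{(a,b)}$ be the orthonormal polynomials for $w^{(a,b)}$, with $\phi_j(0)>0$. Let $[f]_N$ be the matrix with entries $\int f\phi_j\phi_kw^{(a,b)}dx$ for $0\le j,k<N$. Andréief's identity reads

$$\mathbb E_N^{(a,b)}\prod_jf(x_j)=\det[f]_N.\tag{3}$$

We identify an $N\times N$ matrix $M$ with the operator on $L^2(0,1)$ whose kernel is $NM_{\lfloor Nr\rfloor,\lfloor N\rho\rfloor}$. This preserves products, traces and Schatten norms.

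We use two classical facts. The first is that, for $f\in C^1[0,\pi]$,

$$\int_0^1f(\theta)\,\phi_j^2\,w^{(a,b)}dx=\frac1\pi\int_0^\pi f(\theta)\,d\theta+O\Big(\frac{\log j}j\Big).\tag{4}$$

Indeed, by [19, Theorem 8.21.13], the probability measure $\phi_j^2w^{(a,b)}dx$ has $\theta$-density

$$\frac{1+\cos((2j+a+b+1)\theta+\mathrm{const})}\pi+O\Big(\frac1{j\sin\theta}\Big)$$

on $[1/j,\pi-1/j]$. The complement of this interval therefore has mass $O(\log j/j)$, and (4) follows by integrating the cosine by parts.

The second fact is the connection formula [9, (18.18.14)]. For $0<\delta<a+1$ it gives $\phi_j^{(a,b)}=\sum_{k\le j}c_{jk}\phi_k^{(a-\delta,b)}$, where

$$c_{jk}=\sqrt{\frac{(2j+a+b+1)(2k+a-\delta+b+1)\,g_k(a-\delta)}{g_j(a)}}\;\frac{\Gamma(j+k+a+b+1)}{\Gamma(j+k+a-\delta+b+2)}\,\frac{(\delta)_{j-k}}{(j-k)!}$$

and $g_k(\alpha)=\Gamma(k+\alpha+1)\Gamma(k+\alpha+b+1)/(k!\,\Gamma(k+b+1))$. At $k=0$ the expression is read by continuity in the parameters. With $C=(c_{jk})_{j,k<N}$, orthonormality gives

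$$[x^{-\delta}]_N=CC^{\mathsf T}.\tag{5}$$

Put $\kappa=a+\frac12-\delta$, so that $\kappa>-\frac12$. Stirling's formula gives, uniformly in $0\le k\le j$,

$$c_{jk}=2(j+1)^{\frac12-a}(k+1)^{\kappa}(j+k+2)^{\delta-1}\frac{(\delta)_{j-k}}{(j-k)!}\Big(1+O\Big(\frac1{k+1}\Big)\Big).\tag{6}$$

**Proposition 2.2.** *We have $\operatorname{tr}[u]_N=L_N+O(N^{-\epsilon})$ and $\operatorname{tr}[x^{-1/2}]_N=O(N\log N)$.*

*Proof.* Take $\delta=\frac12$. Let $\varphi(\rho)=2\rho^{2a}/(1+\rho)$ and $\beta_l=((\frac12)_l/l!)^2$, so that $\beta_l=\frac1{\pi l}+O(l^{-2})$. By (5) and (6),

$$\int x^{-1/2}\phi_j^2\,w^{(a,b)}dx=2\sum_{k=0}^j\varphi\Big(\frac{k+1}{j+1}\Big)\beta_{j-k}\Big(1+O\Big(\frac1{k+1}\Big)\Big).$$

The error terms with $k>j/2$ contribute $O(\log j/j)$. Those with $k\le j/2$ contribute $O\big(j^{-1-2a}\sum_{k\le j}(k+1)^{2a-1}\big)$, which is $O(j^{-\epsilon})$ since $a>-\frac12$.

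In the main term write $\varphi=1+(\varphi-1)$. The first part is a Landau constant, for which [20] gives

$$\sum_{l\le j}\beta_l=\frac{\log j+\gamma+4\log2}\pi+O(1/j).$$

Up to $O(j^{-\epsilon})$, the second part is a Riemann sum for $1/\pi$ times

$$\int_0^1\frac{\varphi(\rho)-1}{1-\rho}\,d\rho=\int_0^1\Big(\frac{2(\rho^{2a}-1)}{1-\rho^2}+\frac1{1+\rho}\Big)d\rho=-\gamma-\log2-\psi(\mu).$$

The integrand is smooth on $(0,1]$ and has at most an integrable power singularity at $0$, so the Riemann sum converges at rate $O(j^{-\epsilon})$. Hence

$$\int x^{-1/2}\phi_j^2\,w^{(a,b)}dx=\frac2\pi\big(\log8j-\psi(\mu)\big)+O(j^{-\epsilon}).$$

Finally, $y=x^{-1/2}-\tan(\theta/4)$ and $\int_0^\pi\tan(\theta/4)\,d\theta=2\log2$. By (4), replacing $x^{-1/2}$ by $y$ changes $\log 8j$ to $\log4j$. Summing over $j<N$ proves both claims. ∎

**Proposition 2.3.** *Let $1\le n<2a+2$. Put $p=2$ if $n=1$, and $p=1$ otherwise. Then $\|[u^n]_N-T_n\|_p=O(N^{-\epsilon})$. Moreover, $T_n$ is holomorphic in this norm for $\operatorname{Re}a>\frac n2-1$.*

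*Proof.* Take $\delta=n/2$ and $A_{n,N}=(2N)^{-\delta}C$. Let $\kappa_0=\min(\kappa,0)$ and $\eta=\min(\delta-1,0)$. We use (6) together with

$$\frac{(\delta)_l}{l!}=\frac{(l+1)^{\delta-1}}{\Gamma(\delta)}\Big(1+O\Big(\frac1{l+1}\Big)\Big).$$

For $k=\lfloor N\rho\rfloor\le j=\lfloor Nr\rfloor$, we get

$$A_{n,N}(r,\rho)\le\mathrm{const}\cdot\Big(\frac{k+1}{j+1}\Big)^\kappa\Big(\frac{j-k+1}N\Big)^{\delta-1}\le\mathrm{const}\cdot\rho^{\kappa_0}|r-\rho|^\eta.$$

The last bound also holds for $A_n$. If $N\rho\ge2$ and $N|r-\rho|\ge2$, then either both kernels vanish or their ratio is $1+O\big(\frac1{N\rho}+\frac1{N|r-\rho|}\big)$. Thus, on the whole square and for small $\epsilon$,

$$|A_{n,N}-A_n|\le\mathrm{const}\cdot N^{-\epsilon}K,\qquad K(r,\rho)=\rho^{\kappa_0-\epsilon}|r-\rho|^{\eta-\epsilon}.$$

Recall that $\kappa_0>-\frac12$. If $n\ge2$, then $\eta=0$ and $K$ is square integrable for small $\epsilon$. If $n=1$, then $\eta=-\frac12$ and

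$$K^{\mathsf T}K(\rho,\rho')\le\mathrm{const}\cdot(\rho\rho')^{\kappa_0-\epsilon}|\rho-\rho'|^{-2\epsilon},$$

which is square integrable for small $\epsilon$. In both cases $\|K\|_{2p}<\infty$.

The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ respect pointwise domination of kernels, so $\|A_{n,N}-A_n\|_{2p}=O(N^{-\epsilon})$. By (5) and Hölder's inequality,

$$\big\|(2N)^{-n}[x^{-n/2}]_N-T_n\big\|_p=O(N^{-\epsilon}).\tag{7}$$

To pass from $x^{-n/2}$ to $y^n$, note that $0\le x^{-n/2}-y^n\le\mathrm{const}\cdot x^{-(n-1)/2}$. For $n=1$, the resulting error matrix has operator norm $O(1/N)$, and so has Hilbert–Schmidt norm $O(N^{-1/2})$. For $n\ge2$, its trace norm is at most

$$\mathrm{const}\cdot N^{-n}\operatorname{tr}[x^{-(n-1)/2}]_N=O(\log N/N).$$

Here we used Proposition 2.2 when $n=2$, and (7) with $n-1$ in place of $n$ when $n\ge3$.

Finally, the kernel $A_n$ is holomorphic in $a$. Locally uniformly in $\operatorname{Re}a>\frac n2-1$, it is dominated by a kernel of the form $K$. This proves the last claim. ∎

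*Proof of Theorem 2.1.* Let $M_N=\sum_{n=1}^m(-1)^ne_n(\mathbf z)[u^n]_N$. By (3), the expectation equals

$$e^{e_1(\mathbf z)L_N}\det(1+M_N)={\det}_2(1+M_N)\,e^{e_1(\mathbf z)L_N+\operatorname{tr}M_N}.$$

The function $M\mapsto\det_2(1+M)$ is holomorphic on the Hilbert–Schmidt class and Lipschitz on its bounded sets [18, Chapter 9]. Now apply Propositions 2.2 and 2.3. ∎

It remains to identify the spectrum of $T_1$. We use Abel transforms, as in Copson's treatment of the electrified disc [8].

**Proposition 2.4.** *If $a=(d-1)/2$, the eigenvalues of $T_1$ are the numbers $1/\lambda_{d,j}$.*

*Proof.* Let $\mathcal H_\alpha f(k)=\int_0^\infty\sqrt{k\rho}\,J_\alpha(k\rho)f(\rho)\,d\rho$ be the unitary Hankel transform. Identify a radial function $F$ isometrically with $f(\rho)=\mathrm{const}\cdot\rho^aF(\rho)$. The form then becomes

$$\mathcal E(f)=\int_0^\infty k\,|\mathcal H_{a-1/2}f(k)|^2dk.$$

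Sonine's first finite integral states that

$$\int_0^rA_1(r,\rho)\sqrt{k\rho}\,J_{a-1/2}(k\rho)\,d\rho=\sqrt r\,J_a(kr).$$

Hence $\mathcal H_{a-1/2}(A_1^{\mathsf T}g)=k^{-1/2}\mathcal H_ag$, and so $\mathcal E(A_1^{\mathsf T}g)=\|g\|^2$.

Let $\mathcal C$ be the space of smooth functions on $[0,1]$ that vanish near $1$. For $g(r)=r^{a+1/2}\chi(r^2)$ with $\chi\in\mathcal C$, we have

$$A_1^{\mathsf T}g(\rho)=\frac{\rho^a}{\sqrt{2\pi}}(I\chi)(\rho^2),\qquad I\chi(v)=\int_v^1\frac{\chi(v')\,dv'}{\sqrt{v'-v}}.$$

The map $I$ is a bijection of $\mathcal C$, because $I^2\chi(v)=\pi\int_v^1\chi$. So $A_1^{\mathsf T}$ maps a dense subspace of $L^2(0,1)$ onto the radial functions in $C_c^\infty(B)$. It is therefore a unitary map from $L^2(0,1)$ onto the radial form domain, equipped with the norm $\mathcal E^{1/2}$.

For $f=A_1^{\mathsf T}g$ we have $\|f\|^2/\mathcal E(f)=(g,T_1g)/\|g\|^2$. The min-max principle completes the proof. ∎

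*Proof of Theorem 1.1.* Apply (2) and Theorem 2.1 with $m=1$. Since $(\tilde z-z)L_N\to0$, the limit is $\det_2(1-zT_1)$. By Proposition 2.4, this is the stated product.

Let $t_{1,N}\ge\dots\ge t_{N,N}>0$ be the eigenvalues of $[u]_N$. By (2) and (3), the first $N$ positive zeros of $\mathfrak D_N^G$ are $2N\arctan\frac1{2Nt_{j,N}}$. By Propositions 2.3 and 2.4, $t_{j,N}\to1/\lambda_{d,j}$. ∎

## 3. Proof of Theorems 1.2 and 1.4

Define

$$p_1=\sum_ju_j-L_N,\qquad p_n=\sum_ju_j^n\quad(n\ge2),\qquad q_n=\begin{cases}\pi p_n,&n\text{ odd},\\p_n,&n\text{ even}.\end{cases}$$

We give $p_n$ and $q_n$ weight $n$, and we also regard them as indeterminates. Define polynomials $\mathsf e_k$ by

$$e^{zL_N}\prod_j(1-zu_j)=\exp\Big(-\sum_{n\ge1}\frac{p_nz^n}n\Big)=\sum_{k\ge0}(-z)^k\mathsf e_k.\tag{8}$$

By Newton's identities, the products of the $\mathsf e_k$ span $\mathbb Q[p_1,p_2,\dots]$. Theorem 2.1 therefore shows that, for each polynomial $F$ and all sufficiently large $a$, the limit

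$$\langle F\rangle=\lim_{N\to\infty}\mathbb E_N^{(a,b)}[F]$$

exists and is independent of $b$. Applying this to $F^2$ shows that $F$ is bounded in $L^2$ when $a$ is large.

Until the final analytic continuation, each identity below is asserted for all $a$ beyond a threshold depending on that identity. Identities between power series are understood coefficient by coefficient. The main result of this section is the following.

**Theorem 3.1.** *For every $F\in\mathbb Q[q_1,q_2,\dots]$, we have $\langle F\rangle\in\mathcal A$.*

We need two families of relations. The first is the hard edge limit of the standard Virasoro constraints for the Jacobi ensemble (see [1]). For $n\ge1$, put

$$\ell_n=\sum_{k\ge1}\frac k2\,q_{k+2n}\frac\partial{\partial q_k},\qquad V_n=\frac{\mathbf 1_{n=1}}4-aq_{2n}+\sum_{l=1}^{n-1}q_{2l}q_{2n-2l}.$$

**Proposition 3.2.** *For every polynomial $F$ and every $n\ge1$, we have $\langle\ell_nF+V_nF\rangle=0$.*

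*Proof.* In the variables $Y_j=y_j^2$, the density is proportional to

$$\Delta(\mathbf Y)^2\prod_jY_j^b(1+Y_j)^{-2N-a-b}.$$

Integrate by parts along the vector field $X=\sum_jY_j^n(1+Y_j)\partial_{Y_j}$. For large $a$ there are no boundary terms. Writing $\sigma_l=\sum_jY_j^l$, with $\sigma_0=N$, we get

$$\mathbb E_N^{(a,b)}\Big[XF+\Big(\sum_{l=0}^{n-1}\sigma_l\sigma_{n-1-l}+b\sigma_{n-1}+\sum_{l=1}^{n-1}\sigma_l\sigma_{n-l}-a\sigma_n\Big)F\Big]=0.$$

Divide by $(2N)^{2n}$ and use $\sigma_l=(2N)^{2l}q_{2l}$ for $l\ge1$. The multiplier of $F$ becomes $V_n$ plus a polynomial with coefficients $O(1/N)$. Also,

$$(2N)^{-2n}Xp_k=\frac k2\Big(p_{k+2n}+\frac1{4N^2}\sum_ju_j^{k+2n-2}\Big).$$

The last sum is $p_{k+2n-2}$, or $p_1+L_N$ when $k=n=1$, so it does not contribute in the limit. Letting $N\to\infty$ gives the claim. ∎

The second family of relations involves the radial Coulomb equation

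$$-R''-\frac{2\nu}rR'+\frac{2t}rR=vR.$$

Its regular solution is $R(r;t,v)=\sum_kc_kr^k$, where

$$c_{-1}=0,\qquad c_0=1,\qquad k(k+2\nu-1)c_k=2tc_{k-1}-vc_{k-2}.\tag{9}$$

The coefficient of $t^iv^j$ in $R$ lies in $\mathbb Q(\nu)\,r^{i+2j}$. For $\mathbf v=(v_1,\dots,v_m)$, let

$$W(t;\mathbf v)=\frac{\det\big[\partial_r^{l-1}R(1;t,v_i)\big]_{i,l=1}^m}{\Delta(\mathbf v)},$$

with $W=1$ if $m=0$. This is a power series with coefficients in $\mathbb Q(\nu)$. For $\nu>0$, its constant term is a nonzero multiple of the Wronskian of $1,r^2,\dots,r^{2m-2}$ at $r=1$. In particular $W(0;\mathbf 0)\neq0$.

**Proposition 3.3.** *Let $m\ge0$ and $\nu=\mu-m$. As power series in $t,v_1,\dots,v_m$,*

$$\Big\langle\exp\Big(-tq_1+\sum_{n\ge1}\frac{q_{2n}}n\Big[(-1)^n\zeta(2n,\nu)t^{2n}-\sum_{i=1}^mv_i^n\Big]\Big)\Big\rangle=e^{-t(\psi(\mu)-\psi(\nu))}\frac{W(t;\mathbf v)}{W(0;\mathbf 0)}.\tag{10}$$

*Proof.* Since $\langle\cdot\rangle$ does not depend on $b$, we may take $b=a-m=\nu-\frac12$. We use the Pollaczek polynomials, whose relation to the Coulomb problem goes back to Yamani and Reinhardt [22].

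**Step 1: an exact identity.** For $\tau\ge0$, let

$$\omega_\tau(x)=e^{(2\theta-\pi)\tau y}\,\frac{|\Gamma(\nu+i\tau y)|^2}{\Gamma(\nu)^2}.$$

Define polynomials $R_n(x;\tau)$ by $R_0=1$ and

$$(n+2\nu)(R_{n+1}-R_n)-n(R_n-R_{n-1})=4\big(\tau-(n+\nu+\tau)x\big)R_n.\tag{11}$$

In the notation of [9, §18.35], $R_n=\frac{n!}{(2\nu)_n}P_n^{(\nu)}(1-2x;\tau,\tau)$. Pollaczek's orthogonality relation (see there, or [19, Appendix]) says that the $R_n$ are orthogonal on $[0,1]$ for the weight $w^{(b,b)}\omega_\tau$. It also says that the squared norm of $R_n$ is $1/(n+\nu+\tau)$ times a factor independent of $\tau$.

By (11), the leading coefficient of $R_n$ is $(-4)^n(\nu+\tau)_n/(2\nu)_n$. So the squared norms $h_n(\tau)$ of the monic polynomials $\widehat R_n$ satisfy

$$H_N(\tau):=\prod_{n=0}^{N-1}\frac{h_n(\tau)}{h_n(0)}=\prod_{n=0}^{N-1}\frac{(\nu)_n(\nu)_{n+1}}{(\nu+\tau)_n(\nu+\tau)_{n+1}}=\prod_{k=0}^{N-1}\Big(1+\frac\tau{k+\nu}\Big)^{-(2N-2k-1)}.$$

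The Heine–Christoffel formula (see [7]) gives

$$\frac1{N!}\int\Delta(\mathbf x)^2\prod_{j=1}^N\Big[w^{(b,b)}(x_j)\,\omega_\tau(x_j)\prod_{i=1}^m(\xi_i-x_j)\Big]d\mathbf x=\prod_{n=0}^{N-1}h_n(\tau)\cdot\frac{\det[\widehat R_{N+l-1}(\xi_i;\tau)]_{i,l=1}^m}{\Delta(\boldsymbol\xi)}.$$

Divide this by its value at $\tau=0$, $\boldsymbol\xi=\mathbf 0$, and recall that $b+m=a$. With $W_N(\tau;\boldsymbol\xi)=\det[R_{N+l-1}(\xi_i;\tau)]/\Delta(\boldsymbol\xi)$, we obtain

$$\mathbb E_N^{(a,b)}\Big[\prod_j\omega_\tau(x_j)\prod_{i,j}\Big(1-\frac{\xi_i}{x_j}\Big)\Big]=H_N(\tau)\prod_{n=N}^{N+m-1}\frac{(\nu)_n}{(\nu+\tau)_n}\cdot\frac{W_N(\tau;\boldsymbol\xi)}{W_N(0;\mathbf 0)}.\tag{12}$$

We have $\theta y\le2$, and every derivative of $\Gamma$ is bounded on the line $\nu+i\mathbb R$. Hence $|\partial_\tau^k\omega_\tau|\le\mathrm{const}\cdot(1+y)^k$ for $0\le\tau\le1$. For large $a$, we may therefore take any prescribed number of right derivatives at $\tau=0$ under the expectation.

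Now substitute $\tau=t/2N$ and $\xi_i=v_i/4N^2$, and multiply (12) by

$$e^{t(\pi L_N-\log4)}=e^{t(\log N-1-\psi(\mu))}.$$

We compute the limit of each Taylor coefficient on the two sides.

**Step 2: the left side.** We have

$$\frac{|\Gamma(\nu+itu)|^2}{\Gamma(\nu)^2}=\prod_{k\ge0}\Big(1+\frac{t^2u^2}{(k+\nu)^2}\Big)^{-1}.$$

Put $\Theta_N=\frac1N\sum_j\theta_jy_j$. The Taylor series of the integrand is then

$$\exp\Big(-tq_1+t(\Theta_N-\log4)+\sum_{n\ge1}\frac{(-1)^n}n\zeta(2n,\nu)t^{2n}q_{2n}\Big)\prod_{i,j}\Big(1-v_iu_j^2-\frac{v_i}{4N^2}\Big).$$

By (4), the mean of $\Theta_N$ tends to $\frac1\pi\int_0^\pi\theta\cot(\theta/2)\,d\theta=\log4$. Its variance is at most $4/N$, because

$$\operatorname{Var}\sum_j f(x_j)=\operatorname{tr}[f^2]_N-\operatorname{tr}\big([f]_N^2\big).$$

Since $0\le\Theta_N\le2$, every positive integer power of $\Theta_N-\log4$ tends to $0$ in $L^2$. By Cauchy–Schwarz, the terms containing such a power disappear in the limit.

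For each $i$, the last product equals

$$\Big(1-\frac{v_i}{4N^2}\Big)^N\exp\Big(-\sum_{n\ge1}\frac{q_{2n}}n\Big(\frac{v_i}{1-v_i/4N^2}\Big)^n\Big).$$

Thus the left side converges to the left side of (10).

**Step 3: the right side.** The coefficient of $t$ in $\log H_N(t/2N)$ is

$$-\frac1{2N}\sum_{k=0}^{N-1}\frac{2N-2k-1}{k+\nu}=-\big(\log N-1-\psi(\nu)\big)+o(1),$$

and the higher coefficients are $O(1/N)$. Together with the exponential multiplier, $H_N$ therefore contributes $e^{-t(\psi(\mu)-\psi(\nu))}$. The logarithm of the product over $N\le n<N+m$ has coefficients $O(\log N/N)$, so that product tends to $1$.

To treat $W_N$, write $R_n=\sum_{i,j}r_{ij}(n)\tau^ix^j$, and let $\mathcal L$ be the difference operator on the left of (11). Then

$$\mathcal Lr_{ij}=4r_{i-1,j}-4(n+\nu)r_{i,j-1}-4r_{i-1,j-1},\qquad r_{ij}(0)=\mathbf 1_{i=j=0}.$$

On the falling factorials $n^{\underline k}=n(n-1)\cdots(n-k+1)$, we have

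$$\mathcal L\,n^{\underline k}=k(k+2\nu-1)\,n^{\underline{k-1}}.$$

By induction, $r_{ij}$ is a polynomial in $n$ of degree at most $k=i+2j$. The coefficients $\gamma_{ij}$ of $n^k$ in $2^{-i}4^{-j}r_{ij}$ satisfy

$$k(k+2\nu-1)\gamma_{ij}=2\gamma_{i-1,j}-\gamma_{i,j-1},$$

which is the recursion (9).

It follows that $N^l$ times the $l$-th forward difference of $n\mapsto R_n(v/4N^2;t/2N)$ at $n=N$ converges coefficientwise to $\partial_r^lR(1;t,v)$. Taking successive differences of the columns of $W_N$, we see that the last ratio in (12) tends to $W(t;\mathbf v)/W(0;\mathbf 0)$. ∎

*Proof of Theorem 3.1.* Let $\mathcal W$ be the $\mathbb Q$-vector space of those $F\in\mathbb Q[q_1,q_3,q_5,\dots]$ for which $\langle FH\rangle\in\mathcal A$ for all $H\in\mathbb Q[q_2,q_4,\dots]$. We must show that $\mathcal W$ contains every monomial.

**Claim 1:** *$q_1^h\in\mathcal W$ for all $h\ge0$.*

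As $m$ varies, the Taylor coefficients of $\prod_{i\le m}\exp(-\sum_nq_{2n}v_i^n/n)$ span $\mathbb Q[q_2,q_4,\dots]$. So we may assume that $H$ is the coefficient of a monomial $\mathbf v^{\boldsymbol\alpha}$ in such a product.

Take the coefficient of $t^h\mathbf v^{\boldsymbol\alpha}$ in (10). On the right it lies in $\mathbb Q(a)$, since $\psi(\mu)-\psi(\mu-m)$ is rational in $a$. On the left, note that $\zeta(2n,\mu-m)-\zeta_{2n}$ is also rational in $a$. The coefficient on the left is therefore $\frac{(-1)^h}{h!}\langle q_1^hH\rangle$ plus an $\mathcal A$-linear combination of terms $\langle q_1^{h'}H'\rangle$, with $h'<h$ and $H'\in\mathbb Q[q_2,q_4,\dots]$. The claim follows by induction on $h$.

**Claim 2:** *$\ell_n\mathcal W\subset\mathcal W$ for all $n\geq1$.*

Proposition 3.2, applied to $FH$, gives

$$\langle(\ell_nF)H\rangle=-\langle F(\ell_nH+V_nH)\rangle.$$

The polynomial $\ell_nH+V_nH$ involves only the even variables, which proves the claim.

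We now show that the powers of $q_1$ generate everything under the $\ell_n$. This is an elementary relative of results of Feigin and Fuchs [12] on tensor modules.

Fix $h$ and $k$, and take $\alpha_1,\dots,\alpha_k\in\mathbb Q$. The $\ell_n$ are derivations that raise weight. Hence $g=e^{\alpha_1\ell_1}\cdots e^{\alpha_k\ell_k}$ is an automorphism of the polynomial ring completed with respect to weight. We have

$$gq_1=q_1+\sum_{n\ge1}d_nq_{2n+1},\qquad d_n=\tfrac12\alpha_n+(\text{a polynomial in }\alpha_1,\dots,\alpha_{n-1})\quad(n\le k).$$

Thus $d_1,\dots,d_k$ can be given arbitrary rational values.

By the two claims, the component of weight $h+2k$ of $g(q_1^h)=(gq_1)^h$ lies in $\mathcal W$. This component is a polynomial in $d_1,\dots,d_k$, so by interpolation each of its coefficients lies in $\mathcal W$. By the multinomial theorem, these coefficients are nonzero multiples of the monomials in the odd variables of degree $h$ and weight $h+2k$, and every such monomial occurs.

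Each monomial is reached using finitely many relations, so the proof also gives a finite algorithm. ∎

We carry out the algorithm up to weight $4$:

- Proposition 3.2 alone gives the averages of $q_2$, $q_4$ and $q_2^2$.
- The coefficients of $tv_1$ and $t^2v_1$ in (10), with $m=1$, give those of $q_1q_2$ and $q_1^2q_2$.
- The case $m=0$ of (10) gives those of the powers of $q_1$.
- Proposition 3.2, with $n=1$ and $F=q_1,q_1^2$, gives those of $q_3$ and $q_1q_3$.

With $D=4a^2-1$, the results are

$$\langle q_1\rangle=0,\qquad\langle q_2\rangle=\frac1{4a},\qquad\langle q_1^2\rangle=\frac{\zeta_2}{2a},$$

$$\langle q_3\rangle=\frac4{3D},\qquad\langle q_1q_2\rangle=\frac2{3aD},\qquad\langle q_1^3\rangle=\frac{4\zeta_2}{aD},$$

and, in weight $4$:

| $F$ | $(a^2-1)\langle F\rangle$ |
|---|---|
| $q_4$ | $\dfrac1{16a}$ |
| $q_2^2$ | $\dfrac1{16}$ |
| $q_1q_3$ | $\dfrac{\zeta_2}{8a}+\dfrac3{2D}$ |
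| $q_1^2q_2$ | $\dfrac{\zeta_2}8+\dfrac3{2aD}$ |
| $q_1^4$ | $\dfrac{3\zeta_2^2}4-\dfrac{3\zeta_4}{4a}+\dfrac{18\zeta_2}{aD}$ |

*Proof of Theorem 1.2.* By (8), for large real $a$, each Taylor coefficient of $\Phi_a(z_1,\dots,z_m)$ has the form $\pm\langle\mathsf e_{j_1}\cdots\mathsf e_{j_m}\rangle$. By Theorem 3.1, it agrees there with an element of $\mathcal A[1/\pi]$. By Theorem 2.1, it is holomorphic for $\operatorname{Re}a>\frac m2-1$. The identity theorem extends the agreement to this half-plane and shows that any singularities in it are removable.

Now let $m<2a+2$. Coefficientwise in $z$, we have $\cos^N(z/2N)=1+O(1/N)$ and $\tilde z=z+O(N^{-2})$. By (2), Theorem 2.1 and Cauchy's estimates,

$$N^{-w}\mathfrak M_N^G(s;\mathbf k)=\partial_{z_1}^{k_1}\cdots\partial_{z_m}^{k_m}\Big[e^{-L_N(z_1+\dots+z_m)}\Phi_a(\mathbf z)\Big]_{\mathbf z=\mathbf 0}+O(N^{-\epsilon}\log^wN).$$

Since $\Phi_a(\mathbf 0)=1$, the main term is $(-1)^w$ times a monic polynomial of degree $w$ in $L_N$. Decreasing $\epsilon$ absorbs the logarithms in the error.

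For $\mathbf k=(1,\dots,1)$ and large $a$, this polynomial is $\langle(L+q_1/\pi)^m\rangle$. The averages computed above give the stated examples. ∎

*Proof of Theorem 1.4.* For large $a$, Theorem 2.1 with $m=1$ gives, coefficientwise,

$$\sum_{k\ge0}(-z)^k\langle\pi^k\mathsf e_k\rangle={\det}_2(1-\pi zT_1)=\exp\Big(-\sum_{n\ge2}\frac{z^n}n\,\pi^n\operatorname{tr}T_1^n\Big).\tag{13}$$

In a monomial of weight $k$, the number of odd variables, counted with multiplicity, is at most $k$ and has the parity of $k$. Hence $\pi^k\mathsf e_k\in\mathbb Q[\pi^2][q_1,q_2,\dots]$. By Theorem 3.1 and (13), $\pi^n\operatorname{tr}T_1^n$ agrees for large $a$ with some $S_n\in\mathcal A[\pi^2]$. Inserting the averages computed above into (13) gives the stated formulas for $S_2$, $S_3$ and $S_4$.

By Proposition 2.3, $\operatorname{tr}T_1^n$ is holomorphic for $\operatorname{Re}a>-\frac12$. So $S_n$ is regular in this half-plane, and the agreement holds throughout it. At $a=(d-1)/2$, Proposition 2.4 identifies the trace with $\sum_j\lambda_{d,j}^{-n}$.

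Finally, the value of $S_n$ at $\mu=d/2$ is the constant term of its Laurent expansion there. Elements of $\mathbb Q(a)$ have rational Laurent coefficients at this point. The Taylor coefficients of $\zeta_{2k}$ are rational multiples of the numbers $\zeta(l,d/2)$ with $l\ge2$, and $\zeta(l,d/2)\in\mathbb Q+\mathbb Q\,\zeta(l)$. The value therefore lies in $\mathbb Q[\pi^2,\zeta(3),\zeta(5),\dots]$. ∎
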